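# What Can Be Learned About the Memory Tree of a Stationary Process

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory tree of a stationary ergodic process on a finite or countable alphabet is the set of words of positive probability that are not memory words. Suppose that this tree lies in a given, arbitrary family. We determine which properties of the tree can be tested, and which functions of it can be estimated, from one sample path. They are exactly those that can be found in the limit from an arbitrary enumeration of the tree. For these problems almost sure consistency is attainable whenever consistency in probability is. If the family contains the finite subtrees of its members, one plug-in rule is consistent whenever any rule is. We also characterize the families for which the memory length, truncated at the sample size, can be estimated at all large times. For finitarily Markovian processes and thin families of trees we do the same for sets of times of density one. Without thinness, the finitarily Markovian assumption changes what can be tested. Some infinite set of binary words is the set of minimal memory words of exactly one finitarily Markovian process, and the sets whose minimality is testable under this assumption do not form a Borel collection.**

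***Index Terms*—Statistical learning, stationary processes, memory words, context trees, identification in the limit**

## I. Introduction

One path of a stationary ergodic process reveals all of its finite dimensional distributions in the limit, yet many yes-or-no questions about the process cannot be settled from it. Questions about memory fall on both sides of this line. Call $w$ a memory word if, once $w$ has just been seen, the earlier outputs have no further influence on the law of the next one (see Definition 1). For every set $S$ of words over a finite or countable alphabet, Morvai and Weiss [17] constructed a test that eventually almost surely decides whether the words of $S$ with positive probability are all memory words. They also showed that no test decides whether $0,01,011,\dots$ are all *minimal* memory words, even for renewal processes.

Similar contrasts occur in estimation. The length of the longest minimal memory word can be estimated, while that of the shortest memory word cannot [16]. The memory length of a finitarily Markovian process can be estimated along stopping times of density close to one, but not of density one [15], [17]. For finite alphabets, Gallo and Leonardi [9] obtained lower confidence bounds for the context tree and ruled out two-sided ones. These results treat one question at a time. Our aim is to locate the line exactly.

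Let $N$ be the set of words of positive probability that are not memory words. We call it the memory tree. Our main result, Theorem 1, says that a function of $N$ can be estimated from a sample path if and only if it can be found in the limit by someone who is shown the words of $N$ one after another, in an arbitrary order. This is Gold's model of learning from positive examples [11]. The theorem holds under any prior restriction on $N$, and it includes an intrinsic criterion. It also gives a dichotomy for tests. Either a property of $N$ has a test that is eventually almost surely correct for all ergodic processes, or no test eventually beats a fair coin even on all processes in a small neighborhood of an independent one.

With no restriction on $N$ the criterion is simple (Theorem 2). A function $\Phi$ can be estimated if and only if
$$\Phi(F_j)\to\Phi\Big(\bigcup_i F_i\Big)$$
for every increasing sequence of finite trees $F_j$. In that case it suffices to apply $\Phi$ to one fixed estimate of the tree. Among the consequences is a description of all the sets whose minimality can be tested, for processes in which every word has positive probability. Theorem 3 gives the corresponding criteria for the memory length.

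These criteria remain valid within the finitarily Markovian class when the trees are thin, as they are for Markov chains and renewal processes. Theorem 4 shows that some such restriction is needed. Within that class the list of minimal memory words alone can determine every transition probability, and the testability of minimality admits no Borel criterion. Properties that depend on which words have probability zero lie outside our results; Remark 4 explains why.

Topological criteria for testability with independent samples are given in [8], [10], [5]. For ergodic processes, Nobel [18] gave sufficient conditions, and Ryabko [19] characterized the finite alphabet hypotheses that have consistent tests of prescribed level. Yao [20] recently showed that a hypothesis about ergodic processes may be testable in probability but not almost surely. By Theorem 1 this cannot happen for hypotheses about the memory tree.

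Several ingredients are borrowed. Our estimate of the tree is a variant of those in [15], [17], [9]. The equivalence of (c) and (d) in Theorem 1 is the locking sequence argument of [4], in the topological spirit of [6]. The condition in Theorem 3(i) is Angluin's [1]. She also showed that independent examples from an unknown distribution on a language are no more useful than an enumeration of it [2], which is a precedent for Theorem 1. Our processes are built by the random look-back method of [12], [7].

## II. Results

Throughout, $\mathcal X$ is a finite or countable alphabet containing $0$ and $1$. A *process* is a stationary ergodic sequence $\{X_n\}_{n=-\infty}^{\infty}$ with values in $\mathcal X$. We write $X_m^n=(X_m,\dots,X_n)$, $p(w)$ for the probability of a word $w$, and $p(y|w)=p(wy)/p(w)$. The empty word $\Lambda$ is a suffix of every word. A *past* is a sequence $x=(\dots,x_{-1},x_0)$, and the set of pasts carries the product topology. Estimators and tests at time $n$ are functions of $X_1^n$.

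*Definition 1:* A word $w$ is a *memory word* if $p(w)>0$ and $p(\cdot|zw)=p(\cdot|w)$ for every word $z$ with $p(zw)>0$. It is *minimal* if none of its proper suffixes is a memory word. A *tree* is a set of words, possibly empty, that contains all suffixes of its members. The *memory tree* of the process is
$$N=\{w:\ p(w)>0 \text{ and } w \text{ is not a memory word}\}.$$

If $w$ is a memory word and $p(zw)>0$, then $zw$ is a memory word. Hence $N$ is a tree. The test of [17] decides whether $N\cap S=\emptyset$.

For a tree $T$, let $S(T)$ be the set of words outside $T$ whose proper suffixes all lie in $T$. Let $\partial T$ be the set of pasts whose finite suffixes all lie in $T$. If every word has positive probability, the minimal memory words are the words of $S(N)$.

The *memory length* $K(x)$ of a past $x$ is the length of its shortest suffix that is a memory word, or $\infty$ if there is none. A process is *finitarily Markovian* (FM) if $K(X_{-\infty}^0)<\infty$ almost surely. Equivalently, $\partial N$ has probability zero.

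*Definition 2:* Fix a strictly positive distribution $q$ on $\mathcal X$ and $0<\varepsilon<1$. A process is *regular* if $P(X_1=y\mid X_{-\infty}^0=x)$ has a version $g(y|x)$ such that
$$(1-\varepsilon)q(y)\le g(y|x)\le(1+\varepsilon)q(y)$$
for all $x,y$, and $\sum_y|g(y|x)-g(y|x')|\le2^{-k}$ whenever $x$ and $x'$ share their last $k$ letters.

*Definition 3:* A *list* is a sequence $e=(e_1,e_2,\dots)$ of words and blanks. It is a list *in* $T$ if its words belong to $T$. It *enumerates* $T$ if its words are exactly those of $T$, with repetitions allowed. For a finite set of words $F$ and any collection $\mathcal G$ of finite sets of words, the *cell* $C(F,\mathcal G)$ is the family of trees that contain $F$ and contain no set from $\mathcal G$.

Two lemmas in the Appendix connect processes with lists. Lemma 1 provides finite trees $\hat T_n$, computed from $X_1^n$, such that for every process, almost surely,
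$$\hat T_n\subseteq N\ \text{ eventually, and each } w\in N \text{ lies in } \hat T_n \text{ eventually.}\tag{1}$$
On this event, for every cell $C$,
$$\hat T_n\in C\iff N\in C\qquad\text{for all large } n.\tag{2}$$

Lemma 2 assigns to every list $e$ the law $\mu_e$ of a regular process. If $e$ enumerates a tree $T$, the memory tree of $\mu_e$ is $T$. If $e$ and $e'$ share their first $j$ entries, then
$$|\mu_e(A)-\mu_{e'}(A)|\le n2^{-j}\quad\text{for every event } A \text{ determined by } X_1^n.\tag{3}$$
For a finite list $\sigma$, we write $\mu_\sigma$ for the law assigned to $\sigma$ followed by blanks.

**Theorem 1:** Let $\mathcal T$ be any nonempty family of trees and $\Phi$ any function from $\mathcal T$ to a metric space $(M,d)$. For every choice of $q$ and $\varepsilon$ the following are equivalent.

(a) Some estimators converge almost surely to $\Phi(N)$ for every process with $N\in\mathcal T$.

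(b) Some estimators converge in probability to $\Phi(N)$ for every regular process with $N\in\mathcal T$.

(c) Some $M$-valued function $L$ on finite lists satisfies $L(e_1,\dots,e_n)\to\Phi(T)$ whenever $e$ enumerates a tree $T\in\mathcal T$.

(d) For every $\delta>0$, the family $\mathcal T$ is covered by countably many cells $C$ for which $\Phi(C\cap\mathcal T)$ has diameter at most $\delta$.

If $M=\{YES,NO\}$, they are also equivalent to the following.

(e) There is a test which, for every regular process with $N\in\mathcal T$, is correct with probability greater than $1/2$ for all large $n$.

*Proof:*

Clearly (a) implies (b), and (e) in the two valued case.

*(b) implies (c).* Let $\varphi_n$ be the estimators and put $d'=\min(d,1)$. For a list $\sigma$ of length $n$ and $v\in M$ let
$$R_\sigma(v)=E_{\mu_\sigma}\,d'(\varphi_n,v).$$
Choose $L(\sigma)$ with $R_\sigma(L(\sigma))\le\inf_vR_\sigma(v)+1/n$. Suppose that $e$ enumerates $T\in\mathcal T$ and $\sigma=(e_1,\dots,e_n)$. By (3) and (b),
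$$R_\sigma(\Phi(T))\le E_{\mu_e}d'(\varphi_n,\Phi(T))+n2^{-n}\to0.$$
The triangle inequality now gives $d'(L(\sigma),\Phi(T))\le2R_\sigma(\Phi(T))+1/n\to0$.

*(e) implies (c).* Let $\pi_n(e)$ be the $\mu_e$-probability of the answer YES at time $n$. For a list $\sigma$ of length $j$, take the largest $n\le j$ with
$$|\pi_n(\sigma)-1/2|>n2^{-j}.$$
Let $L(\sigma)$ be the more probable answer at that time under $\mu_\sigma$, or NO if there is no such $n$.

Suppose that $e$ enumerates $T\in\mathcal T$ and begins with $\sigma$. By (3), the chosen answer is also the more probable one at time $n$ under $\mu_e$. Every large $n$ has $\pi_n(e)\ne1/2$, and so satisfies the displayed inequality once $j$ is large. Thus the selected $n$ tends to infinity with $j$, and $L$ is eventually correct.

*(c) implies (d).* For a finite list $\sigma$, let $C_\sigma$ consist of the trees $T$ such that $\sigma$ is a list in $T$ and
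$$d(L(\tau),L(\sigma))\le\delta/2$$
for every finite list $\tau$ in $T$ that extends $\sigma$. This is a cell: the excluded sets are the sets of words of the extensions that violate the inequality. If $T\in C_\sigma\cap\mathcal T$, we can extend $\sigma$ to an enumeration of $T$, and so $d(\Phi(T),L(\sigma))\le\delta/2$.

There are countably many cells $C_\sigma$. Suppose that some $T\in\mathcal T$ lies in none of them. Then every finite list in $T$ has an extension in $T$ that moves $L$ by more than $\delta/2$. Alternate such extensions with the entries of a fixed enumeration of $T$. The result is an enumeration of $T$ along which $L$ does not converge, contrary to (c).

*(d) implies (a).* For each $k\ge1$ take a cover $C_{k,1},C_{k,2},\dots$ for $\delta=2^{-k}$, with repetitions allowed, by cells that meet $\mathcal T$. Choose $v_{k,i}\in\Phi(C_{k,i}\cap\mathcal T)$. Put $v_k(n)=v_{k,i}$, where $i\le n$ is the least index with $\hat T_n\in C_{k,i}$, and $i=1$ if there is none. By (2), $v_k(n)$ is eventually constant and within $2^{-k}$ of $\Phi(N)$.

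Let $k(n)$ be the largest $k\le n$ such that
$$d(v_l(n),v_k(n))\le2^{1-l}\quad\text{for all } l\le k,$$
and put $\varphi_n=v_{k(n)}(n)$. Each fixed $k$ meets this requirement for all large $n$. Then $k(n)\ge k$ and $d(\varphi_n,\Phi(N))\le2^{1-k}+2^{-k}$. This proves Theorem 1. ∎

*Remark 1:* The theorem applies unchanged to any class of processes with $N\in\mathcal T$ that contains the regular ones. An example is the class in which every word has positive probability. In fact, the proof uses (b) only for the laws $\mu_e$ with $e$ enumerating a member of $\mathcal T$.

In two cases the criterion can be checked one tree at a time. The first includes the family of all trees and, for any $S$, the family of trees disjoint from $S$.

**Theorem 2:** Let $\mathcal T$ and $\Phi$ be as in Theorem 1.

(i) Suppose that $\mathcal T$ contains all finite subtrees of its members. Then (a)–(d) hold if and only if $\Phi(F_j)\to\Phi(T)$ whenever finite trees $F_j$ increase to $T\in\mathcal T$. In that case $\Phi(\hat T_n)\to\Phi(N)$ almost surely for every process with $N\in\mathcal T$, however $\Phi$ is extended outside $\mathcal T$.

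(ii) Suppose that $\mathcal T$ is countable. Then (a)–(d) hold if and only if for every $T\in\mathcal T$ and $\delta>0$ there is a finite $F\subseteq T$ such that $d(\Phi(T'),\Phi(T))\le\delta$ for all $T'\in\mathcal T$ with $F\subseteq T'\subseteq T$.

*Proof:*

If $T$ belongs to $C(F,\mathcal G)$, so does every tree between $F$ and $T$. Hence (d) implies both conditions.

For the converse in (ii), note that the trees between $F$ and $T$ form a cell, obtained by excluding the single words outside $T$. One such cell for each $T\in\mathcal T$ gives the cover required in (d).

For the converse in (i), take a path satisfying (1). Suppose that $d(\Phi(\hat T_n),\Phi(N))\ge\delta>0$ along a subsequence. The trees $\hat T_n$ are finite, so by (1) a further subsequence increases to $N$. This contradicts the condition, and Theorem 2 follows. ∎

*Corollary 1:* Consider the processes in which every word has positive probability.

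(i) Suppose that no word of $S$ is a proper suffix of another, and let $S^-$ be the set of proper suffixes of words of $S$. The hypothesis that all words of $S$ are minimal memory words is testable if and only if $S^-$ is finite. For a finite alphabet this means that $S$ is finite.

(ii) The hypothesis that no word of a set $A$ is a memory word is testable if and only if $A$ is finite.

Indeed, the first hypothesis says that $S^-\subseteq N$ and $N\cap S=\emptyset$. If $S^-$ is finite this describes a cell, and (2) supplies a test. Otherwise the tree $S^-$ satisfies the hypothesis and none of its finite subtrees does. The second hypothesis says that $A\subseteq N$, and the argument is the same. Applied to the subtrees of $\{\Lambda,1,11,\dots\}$, this reasoning gives Theorems 3 and 4 of [17].

*Remark 2:* Other examples are just as quick. The Markov order $\sup\{|w|+1:w\in N\}$, with values in the compact space $\{0,1,\dots,\infty\}$, satisfies the condition in Theorem 2(i). On an infinite alphabet the length of the shortest memory word does not. It equals $2$ for the tree of all words of length at most one, and $1$ for the nonempty finite subtrees of that tree (cf. [16]). A nonconstant function that is constant on finite trees can never be estimated. This covers finiteness of the order (cf. [14]) and the number of infinite branches.

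The test of [17] has an error bound that is uniform over its null hypothesis. We can identify all hypotheses about $N$ with this feature (compare [19]).

*Corollary 2:* Let $\mathcal A\subseteq\mathcal T$. There is an eventually almost surely correct test of $N\in\mathcal A$ against $N\in\mathcal T\setminus\mathcal A$, whose error probability tends to zero uniformly under the first hypothesis, if and only if $\mathcal A=\mathcal T\cap C(\emptyset,\mathcal G)$ for some $\mathcal G$.

For sufficiency, answer NO when $\hat T_n$ contains a set from $\mathcal G$, and use Lemma 1. For necessity, let $\mathcal G$ consist of the finite sets contained in no member of $\mathcal A$. Let $e$ enumerate a tree $T\in\mathcal T\cap C(\emptyset,\mathcal G)$. Every initial segment of $e$ extends to an enumeration of a member of $\mathcal A$. By (3), the uniform bound on the probability of NO also holds for $\mu_e$. Therefore $T\in\mathcal A$.

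We turn to the memory length, which depends on the path as well as on the tree. For a word $u$, let $K_T(u)$ be the length of the shortest suffix of $u$ outside $T$, or $|u|+1$ if there is none. Almost surely,
$$K_N(X_1^n)=\min\{K(X_{-\infty}^n),\,n+1\}.$$

An *intermittent scheme* either passes or gives an integer answer at each time $n$, on the basis of $X_1^n$. It *succeeds* for a process if, almost surely, it answers at a set of times of density one and all but finitely many of its answers equal $K(X_{-\infty}^n)$. This is estimation along stopping times $\lambda_n$ with $\lambda_n/n\to1$.

*Definition 4:* A family $\mathcal T$ is *thin* if, for some $q$ and $\varepsilon$, every regular process with $N\in\mathcal T$ is FM. A cell $C$ is *decisive* for $\mathcal T$ if for every $T\in C\cap\mathcal T$ and $w\notin T$ there is a finite $F\subseteq T$ such that no member of $C\cap\mathcal T$ contains $F\cup\{w\}$.

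A regular process satisfies $p(w)\le\rho^{|w|}$ for some $\rho<1$. Hence $\mathcal T$ is thin if each of its trees has countable $\partial T$ or has $e^{o(n)}$ words of length $n$.

**Theorem 3:** Let $\mathcal T$ be a nonempty family of trees.

(i) There are estimators that equal $K_N(X_1^n)$ eventually almost surely, for every process with $N\in\mathcal T$, if and only if the following holds: $\mathcal T$ is countable, and each $T\in\mathcal T$ has a finite subset $F$ such that $T$ is the only member of $\mathcal T$ between $F$ and $T$. This condition is necessary even if only regular processes are considered.

(ii) Suppose that $\mathcal T$ is thin. There is an intermittent scheme that succeeds for every FM process with $N\in\mathcal T$ if and only if $\mathcal T$ is covered by countably many decisive cells.

*Proof:*

(i) Assume the condition. Apply Theorem 2(ii) to the identity map of $\mathcal T$ with the discrete metric. We obtain estimates $T_n$ that equal $N$ eventually almost surely, and $K_{T_n}(X_1^n)$ is the required estimator.

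Conversely, let $h_n$ work for all regular processes with $N\in\mathcal T$. Put
$$E_m(T)=\{h_n=K_T(X_1^n)\text{ for all } n\ge m\}.$$
Lemma 3 in the Appendix attaches to each $T\in\mathcal T$ an integer $m$ and a finite list $\sigma$ in $T$ such that $\mu_e(E_m(T))\ge2/3$ for every list $e$ in $T$ that begins with $\sigma$.

A suffix $w$ of $u$ belongs to $T$ exactly when $K_T(u)>|w|$. Under any $\mu_e$, every word occurs infinitely often almost surely. Consequently, if $K_T(X_1^n)=K_{T'}(X_1^n)$ for all large $n$ with positive $\mu_e$-probability, then $T=T'$.

If $T$ and $T'$ receive the same pair $(m,\sigma)$, then $\mu_\sigma(E_m(T)\cap E_m(T'))\ge1/3$, so $T=T'$. Thus $\mathcal T$ is countable. Next let $F$ be the set of words of $\sigma$, and let $T'\in\mathcal T$ lie between $F$ and $T$. Extend $\sigma$ to an enumeration $e$ of $T'$. Under $\mu_e$ we have $h_n=K_{T'}(X_1^n)$ eventually almost surely, while $E_m(T)$ has positive probability. Again $T'=T$.

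(ii) Let decisive cells $C_1,C_2,\dots$ cover $\mathcal T$. At time $n$ take the least $i\le n$ with $\hat T_n\in C_i$, and pass if there is none. Call a word $w$ *certified* if no member of $C_i\cap\mathcal T$ contains $\hat T_n\cup\{w\}$. If the shortest suffix of $X_1^n$ outside $\hat T_n$ exists and is certified, answer its length. Otherwise pass.

By (1) and (2), the index $i$ is eventually constant, with $N\in C_i$ and $\hat T_n\subseteq N$. From then on certified words lie outside $N$, so all answers are correct. Let $s$ be a minimal memory word. Its proper suffixes eventually lie in $\hat T_n$, and it is eventually certified because $C_i$ is decisive. Hence the scheme answers at all sufficiently late occurrences of $s$. For an FM process, the events that the past ends with a given minimal memory word are disjoint and have total probability one. By the ergodic theorem the answers have density one.

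Conversely, take a successful scheme, and choose $q$ and $\varepsilon$ as in the definition of thinness. Say that the scheme *names* $w$ at time $n$ if $X_1^n$ ends with $w$ and the answer is $|w|$. For a set of words $A$, let $E'_m(A)$ be the event that no word of $A$ is named at any time $n\ge m$.

Let $C_{\sigma,m}$ consist of the trees $T$ such that $\sigma$ is a list in $T$ and
$$\mu_\tau(E'_m(\{w\}))\ge2/3\tag{4}$$
for every $w\in T$ and every finite list $\tau$ in $T$ that extends $\sigma$. Each violation of (4) involves finitely many words, so $C_{\sigma,m}$ is a cell. Correct answers never name a word of the memory tree. Lemma 3, applied to the events $E'_m(T)$, therefore shows that these countably many cells cover $\mathcal T$.

It remains to show that they are decisive. Let $T\in C_{\sigma,m}\cap\mathcal T$ and $w\notin T$. Let $s$ be the shortest suffix of $w$ outside $T$, and extend $\sigma$ to an enumeration $e$ of $T$. Under $\mu_e$, the word $s$ is a minimal memory word and occurs with positive frequency. Since the scheme succeeds, it names $s$ infinitely often almost surely.

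Thus, for some $n$, the $\mu_e$-probability that $s$ is named between times $m$ and $n$ exceeds $1/2$. By (3) the same is true under $\mu_\tau$, for a long enough initial segment $\tau$ of $e$. By (4), no tree in $C_{\sigma,m}$ contains both $s$ and the words of $\tau$. A tree containing $w$ contains $s$, so the words of $\tau$ form the required set $F$. This proves Theorem 3. ∎

*Remark 3:* A decisive cell cannot contain two members of $\mathcal T$ one of which properly contains the other. Hence density one is impossible for any thin family that contains a strictly increasing sequence together with its union. For renewal trees this is Corollary 3 of [17].

The two parts of the theorem give different conditions. The family of trees with exactly one word of each length is thin and uncountable, and the cell of all trees is decisive for it. For FM processes with such a tree, the memory length can be estimated with density one but not at all large times.

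By Remark 1, knowing that the process is FM does not help to estimate any function on a thin family of trees. For general trees it does help. Say that $S$ is *minimal for* a process if all words of $S$ are minimal memory words of that process.

**Theorem 4:** Let $\mathcal X=\{0,1\}$.

(i) There is an infinite set $S$ that is minimal for exactly one FM process. This process gives positive probability to every word, and $S$ is the set of all its minimal memory words. Some test decides eventually almost surely, for every FM process, whether $S$ is minimal for it.

(ii) For every $G_\delta$ set $\Gamma\subseteq(0,1)$ there is a set $S$ containing $01$ with the following property. As the process ranges over the FM processes for which $S$ is minimal, $p(1|01)$ takes exactly the values in $\Gamma$.

(iii) In the product topology on sets of words, the sets $S$ whose minimality is testable among FM processes do not form a Borel collection. Neither do the sets that occur as the set of minimal memory words of an FM process.

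*Proof:*

We shall use the following observation:
$$\text{if }\partial T\text{ has empty interior and }S(T)\text{ is minimal for a process, then }N=T.\tag{5}$$
Indeed, a word outside $T$ has a suffix in $S(T)$, so it lies outside $N$. A word of $T$ is a suffix of some past outside $\partial T$. It is therefore a proper suffix of a word of $S(T)$, and so it lies in $N$.

Our trees come from Lemma 4 in the Appendix. It turns a sequence of closed sets $Z_j$ of pasts into a tree $T$ such that $\partial T$ can be null only if all the $Z_j$ are null.

(i) Take $q(0)=q(1)=\varepsilon=1/2$ and fix an ordering $w_1,w_2,\dots$ of all words. For a tree $T$, let $e(T)$ be the list whose $j$-th entry is $w_j$ if $w_j\in T$, and blank otherwise. With $\eta$ and $w^+$ as defined before Lemma 2, put
$$\gamma(s)=\frac12+\sum_{j:\ w_j^+\text{ is a suffix of }s}\eta\,2^{-j-|w_j|}.$$
Suppose that a past $x$ ends with $s\in S(T)$. The suffixes of $x$ that lie in $T$ are exactly the proper suffixes of $s$. By formula (8) below,
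$$g_{e(T)}(1|x)=\gamma(s).\tag{6}$$
Note that $\gamma$ does not depend on $T$.

For a word $u$ and a past $x$, let $c_n(u,y)$ count the occurrences of $uy$ in the last $n$ letters of $x$, and let $c_n(u)=\sum_yc_n(u,y)$. Define the closed set
$$Z(s,m)=\{x:\ |c_n(s,1)-\gamma(s)c_n(s)|\ge n/m\ \text{ for all } n\ge m\}.$$
By the ergodic theorem, $Z(s,m)$ is null for all $m$ if and only if $p(s1)=\gamma(s)p(s)$.

Arrange all pairs $(s,m)$ in a sequence $(s_j,m_j)$ with $|s_j|\le j$. We define the sets $Z_j$, and with them the tree $T$ of Lemma 4, by recursion. Put $Z_j=Z(s_j,m_j)$ if $s_j\in S(T)$, and $Z_j=\emptyset$ otherwise. This is legitimate because, by Lemma 4(i), the sets $Z_1,\dots,Z_{j-1}$ already determine whether $s_j\in S(T)$.

Let $S=S(T)$ and $\mu=\mu_{e(T)}$. This process is regular and has memory tree $T$, so $S$ is the set of its minimal memory words. By (6) all the $Z_j$ are $\mu$-null. Lemma 4 shows that $\mu$ is FM and that $\partial T$ has empty interior. Every word of the infinite tree $T$ is then a suffix of a word of $S$, so $S$ is infinite.

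Now let $\nu$ be any FM process for which $S$ is minimal. By (5) its memory tree is $T$, so $\nu(\partial T)=0$. By Lemma 4 all the $Z_j$ are $\nu$-null. Thus $p(1|s)=\gamma(s)$ under $\nu$ for all $s\in S$. Almost every past ends with a memory word from $S$, so by (6) the conditional law of the next letter under $\nu$ is $g_{e(T)}$. The uniqueness in Lemma 2 gives $\nu=\mu$.

It remains to test whether the process is $\mu$. Choose $n_1<n_2<\cdots$ so that, with $\mu$-probability at least $1-2^{-k}$, every word of length at most $k$ has frequency in $X_1^{n_k}$ within $1/k$ of its $\mu$-probability. For $n_k\le n<n_{k+1}$, answer YES exactly when this event occurs. Under $\mu$ the answer is eventually YES by the Borel–Cantelli lemma. Under any other process it is eventually NO by the ergodic theorem.

(ii) Write $[0,1]\setminus\Gamma$ as a countable union of closed proper subsets $\Theta$ of $[0,1]$. For each of them and each $m\ge1$ put
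$$Z(\Theta,m)=\Big\{x:\ \inf_{\theta\in\Theta}|c_n(01,1)-\theta c_n(01)|\le n^{2/3}\ \text{ for all } n\ge m\Big\}.$$
These sets are closed. Consider a process for which $01$ is a memory word. If $p(1|01)\in\Theta$, then inequality (7) below, stationarity and the Borel–Cantelli lemma show that $Z(\Theta,m)$ has positive probability for large $m$. If $p(1|01)\notin\Theta$, the ergodic theorem shows that $Z(\Theta,m)$ is null for every $m$. In particular, each of these sets is null for some independent process with positive letter probabilities.

Apply Lemma 4 to a sequence consisting of all these sets, possibly with empty sets inserted, and put $S=S(T)$. Then $01\in S$ and $\partial T$ has empty interior. If $S$ is minimal for an FM process, then $N=T$ by (5). Hence all the sets $Z(\Theta,m)$ are null, and $p(1|01)\in\Gamma$.

Conversely, let $\theta\in\Gamma$, take $q(1)=\theta$, and let $e$ be any enumeration of $T$. The only suffixes in $T$ of a past ending with $01$ are $\Lambda$ and $1$. Such a past ends with neither $\Lambda^+=0$ nor $1^+=11$. By (8), $p(1|01)=\theta$ under $\mu_e$. All the sets $Z(\Theta,m)$ are therefore null. By Lemma 4, $\mu_e$ is FM, and $S$ is the set of its minimal memory words.

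(iii) Let $R$ range over the sets of nonempty finite sequences of positive integers. A *branch* of $R$ is an infinite sequence whose nonempty initial segments all lie in $R$. The sets $R$ that have a branch do not form a Borel collection [13, Theorem 27.1].

For a nonempty finite sequence $a$, let $I_a$ be the closure of the set of irrationals in $(0,1)$ whose continued fraction begins with $a$. It is a proper subinterval of $[0,1]$ with rational endpoints. Fix an ordering of all pairs $(\Theta,m)$ in which $\Theta$ is a rational point of $[0,1]$ or an interval $I_a$. For the $j$-th pair put $Z_j=\emptyset$ if $\Theta=I_a$ with $a\in R$, and $Z_j=Z(\Theta,m)$ otherwise.

This is the construction of (ii), with $\Gamma$ the set of irrationals whose continued fraction is a branch of $R$. Denote its output by $T_R$ and $S_R$. By Lemma 4(i), the map $R\mapsto S_R$ is continuous.

If $R$ has no branch, then $S_R$ is minimal for no FM process, and the constant answer NO is a correct test. Suppose that $R$ has a branch, and choose $q$ as in (ii). Then $\mu_e$ is FM, with set of minimal memory words $S_R$, for every enumeration $e$ of $T_R$. If instead $e$ enumerates a finite subtree of $T_R$, then $\mu_e$ is a Markov chain of finite order, and by (5) the set $S_R$ is not minimal for it. Apply Theorem 2(i) and Remark 1 to the family consisting of $T_R$ and its finite subtrees. They show that no test is consistent, even in probability, on all these FM processes.

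Thus the preimages of the two collections in (iii) consist of the sets $R$ without a branch and with a branch, respectively. Neither is Borel. This proves Theorem 4. ∎

*Remark 4:* Words of probability zero cannot be handled by also enumerating the words of positive probability. Let $v_k$ be a binary word containing all words of length $k$. Let $\mathcal P$ be the class of periodic processes obtained by repeating $v_k0^{|v_k|}$, for $k\ge1$. Membership in $\mathcal P$ depends only on which words have positive probability.

This class is testable: answer YES when the sample is a segment of one of these periodic sequences and is at least two periods long. Infinitely many such answers with bounded $k$ put the process in $\mathcal P$. With unbounded $k$ they force $p(0^m)\ge1/3$ for all $m$. The process is then identically zero, and that process never produces a YES.

On the other hand, every finite set of words lies in the memory tree of some member of $\mathcal P$. So every initial segment of the two enumerations for a process whose tree contains all words can be continued to enumerations for a member of $\mathcal P$. By the argument that (c) implies (d), no rule decides membership in $\mathcal P$ from the enumerations.

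## III. Appendix

For the sample $X_1^n$, let $c_n(u,y)$ be the number of occurrences of $uy$, and let $c_n(u)=\sum_yc_n(u,y)\le n$. Fix an ordering of all triples $(w,z,y)$ consisting of two words and a letter. Mark $w$ at time $n$ if one of the first $n$ triples $(w,z,y)$ satisfies
$$|c_n(zw,y)\,c_n(w)-c_n(w,y)\,c_n(zw)|>2n^{5/3}.$$
Let $\hat T_n$ be the set of suffixes of marked words.

**Lemma 1:** For every process, $P(\hat T_n\not\subseteq N)\le4ne^{-n^{1/3}/2}$, and (1) holds almost surely.

*Proof:* A word of probability zero is almost surely never marked. Let $w$ be a memory word and let $u$ end with $w$. Then
$$\Delta(u)=c_n(u,y)-p(y|w)c_n(u)$$
is a sum of at most $n$ martingale differences bounded by one. Azuma's inequality [3] says that such a sum exceeds $t$ in absolute value with probability at most $2e^{-t^2/2n}$. Hence
$$P(|\Delta(u)|>n^{2/3})\le2e^{-n^{1/3}/2}.\tag{7}$$
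The marking statistic equals $|\Delta(zw)c_n(w)-\Delta(w)c_n(zw)|$. A union bound over $n$ triples gives the stated inequality, and the Borel–Cantelli lemma gives the first half of (1).

If $w\in N$, then $p(zwy)p(w)\ne p(wy)p(zw)$ for some $z$ and $y$. By the ergodic theorem the marking statistic, divided by $n^2$, has a positive limit. So $w$ is marked at all large times. ∎

For a nonempty word $w$, let $w^+$ be $w$ with its first letter doubled, and let $\Lambda^+=0$. Put $\eta=\varepsilon\min\{q(0),q(1)\}<1/2$. For a list $e$ define
$$f_e(x)=\sum_{j:\ e_j\text{ is a word}}\eta\,2^{-j-|e_j|}\,1\{x\text{ ends with }e_j^+\},$$
$$g_e(1|x)=q(1)+f_e(x),\qquad g_e(0|x)=q(0)-f_e(x),\tag{8}$$
and $g_e(y|x)=q(y)$ for the other letters.

**Lemma 2:** Exactly one stationary law $\mu_e$ has conditional probabilities $g_e$. It is ergodic and regular, and (3) holds. If $e$ enumerates a tree $T$, the memory tree of $\mu_e$ is $T$.

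*Proof:* Divide $[0,1)$ into intervals of lengths $q(y)$, one for each letter. Inside the interval of the letter $0$ choose disjoint intervals $J_j$ of length $\eta2^{-j}$. Let $J'_j$ be the initial part of $J_j$ of length $\eta2^{-j-|e_j|}$, or the empty set if $e_j$ is blank.

Let $\xi_t$, $t\in\mathbb Z$, be independent and uniform on $[0,1)$. We require $X_t$ to be the letter whose interval contains $\xi_t$, with one exception: if $\xi_t\in J'_j$ and the letters before time $t$ end with $e_j^+$, then $X_t=1$.

When $\xi_t\in J'_j$, say that $t$ *consults* the preceding $|e_j|+1$ times. The expected number of times consulted by $t$ is at most $\eta$, since $(k+1)2^{-k}\le1$. A chain of consultations moves strictly backward and so involves independent variables. Thus the expected number of chains of $k$ steps starting at $t$ is at most $\eta^k$.

Almost surely there are finitely many such chains, and the rule defines $X_t$ by a finite recursion from $\xi_t,\xi_{t-1},\dots$. The resulting process is a stationary function of an independent sequence, hence ergodic, and its conditional probabilities are $g_e$. It is regular because $0\le f_e\le\eta$ and because the terms of $f_e$ that look beyond the last $k$ letters total at most $\eta2^{-k}$.

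Any stationary process with conditional probabilities $g_e$ can be generated by drawing its past up to time $-m$ and then applying the same rule. It agrees with $X$ at times $1,\dots,n$ unless a chain from one of these times reaches a time at or before $-m$. The probability of this tends to zero as $m\to\infty$, which proves uniqueness.

Let $e$ and $e'$ share their first $j$ entries, and use the same $\xi_t$ for both. The outputs at time $t$ can differ only if some chain from $t$, possibly of zero steps, ends at a time $s$ with $\xi_s\in\bigcup_{i>j}J_i$. This has probability at most $\sum_{k\ge0}\eta^k\cdot\eta2^{-j}\le2^{-j}$. Summing over $1\le t\le n$ gives (3).

Finally let $e$ enumerate $T$. If $w\notin T$, then $w$ is a suffix of no $e_j$. Each term of $f_e$ is then constant on the pasts ending with $w$, so $w$ is a memory word.

If $w\in T$, extend $w$ leftward to a past $x$, choosing each new letter so that the current word $v$ is not extended to $v^+$. Only words shorter than $w$ contribute to $f_e(x)$. A past $x'$ ending with $w^+$ receives the same contributions, and also a positive one from $w$. Hence $f_e(x')>f_e(x)$. Since $f_e$ is continuous and every word has positive probability, $p(1|zw)\ne p(1|z'w)$ for long enough suffixes $zw$ of $x$ and $z'w$ of $x'$. Thus $w$ is not a memory word. ∎

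**Lemma 3:** Let $T$ be a tree and let $E_1\subseteq E_2\subseteq\cdots$ be events, each a countable intersection of events determined by finite samples $X_1^n$. Suppose that $\mu_e(\bigcup_mE_m)=1$ for every enumeration $e$ of $T$. Then there are $m$ and a finite list $\sigma$ in $T$ such that $\mu_e(E_m)\ge2/3$ for every list $e$ in $T$ that begins with $\sigma$.

*Proof:* With the product of the discrete topologies, the lists in $T$ form a completely metrizable space. The enumerations of $T$ are a dense $G_\delta$ subset. By (3), $e\mapsto\mu_e(E_m)$ is an infimum of continuous functions, so the sets $\{e:\mu_e(E_m)\ge2/3\}$ are closed. They cover the enumerations. By Baire's theorem one of them has nonempty interior. ∎

**Lemma 4:** Let $\mathcal X=\{0,1\}$. To every sequence $Z_1,Z_2,\dots$ of closed sets of pasts one can assign an infinite tree $T$, with $01\in S(T)$, so that the following hold. Regularity here may refer to any $q$ and $\varepsilon$.

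(i) The words of $T$ of length at most $j$ are determined by $Z_1,\dots,Z_{j-1}$.

(ii) For every process, if $\partial T$ is null then every $Z_j$ is null.

(iii) For every regular process, if every $Z_j$ is null then $\partial T$ is null.

(iv) If each $Z_j$ is null for some regular process, which may depend on $j$, then $\partial T$ has empty interior.

*Proof:* We use lexicographic local minima as markers. Write $x^{(a)}$ for the past $x$ with its last $a$ letters deleted, and put
$$b_j(x)=\sum_{i=0}^{j-1}2^{-i}x_{-i},\qquad U_j=\{x:\ b_j(x)\le b_j(x^{(a)})\text{ for } 1\le a\le j\}.$$
Membership in $U_j$ depends on the last $2j$ letters. The function $b_j$ orders suffixes of length $j$ lexicographically from the right, so $U_{j+1}\subseteq U_j$. Let $U_\infty=\bigcap_jU_j$.

If $x\notin U_j$, deleting at most $j$ letters strictly decreases $b_j$, and $b_j$ takes only $2^j$ values. Hence every past $x$ has $x^{(a)}\in U_j$ for some $0\le a\le j2^j$.

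Define the closed sets
$$B_j=\{x\in U_j:\ xv\in Z_j\text{ for some word } v \text{ with } |v|\le j2^j\}.$$
Let $T$ consist, for all $j\ge1$, of the finite suffixes of points of $B_j$ and the suffixes of length at most $j$ of points of $U_j$. Both constant pasts lie in $U_\infty$, and no point of $U_1$ ends with $01$. So $T$ is infinite and $01\in S(T)$.

For $i\ge j$, the suffixes of length at most $j$ of points of $B_i\subseteq U_i$ belong to $T$ whatever $Z_i$ may be. This proves (i).

We claim that
$$\partial T=U_\infty\cup\bigcup_jB_j.\tag{9}$$
The right side is clearly contained in the left. Conversely, let $x\in\partial T$ and $x\notin U_j$. A suffix of $x$ of length at least $2j$ is not a suffix of any point of $U_i$ with $i\ge j$. It is also too long to be among the short suffixes taken from $U_i$ with $i<j$. It must therefore be a suffix of a point of $B_1\cup\dots\cup B_{j-1}$. This union is closed, so it contains $x$.

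Every $x\in Z_j$ has $x^{(a)}\in B_j$ for some $a\le j2^j$. By stationarity, $Z_j$ is null whenever $B_j$ is. Together with (9), this proves (ii).

For a regular binary process all conditional probabilities are at least some $c>0$. Hence
$$P(X_{-\infty}^0\in Z_j)\ge c^{|v|}\,P(X_{-\infty}^0v\in Z_j),$$
and $B_j$ is null whenever $Z_j$ is. Moreover, almost every past contains a one and arbitrarily long runs of zeros. No such past lies in $U_\infty$, so $U_\infty$ is null. Now (9) gives (iii).

A closed set that is null for a regular process has empty interior. Under the assumption of (iv), formula (9) therefore writes $\partial T$ as a countable union of closed nowhere dense sets. Baire's theorem gives (iv). ∎

## References

[1] D. Angluin, "Inductive inference of formal languages from positive data," *Information and Control*, vol. 45, pp. 117–135, 1980.

[2] D. Angluin, "Identifying languages from stochastic examples," Technical Report 614, Department of Computer Science, Yale University, 1988.

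[3] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.

[4] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, vol. 28, pp. 125–155, 1975.

[5] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

[6] M. de Brecht and A. Yamamoto, "Topological properties of concept spaces (full version)," *Information and Computation*, vol. 208, pp. 327–340, 2010.

[7] F. Comets, R. Fernández and P. A. Ferrari, "Processes with long memory: regenerative construction and perfect simulation," *Annals of Applied Probability*, vol. 12, pp. 921–943, 2002.

[8] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

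[9] S. Gallo and F. Leonardi, "Nonparametric statistical inference for the context tree of a stationary ergodic process," *Electronic Journal of Statistics*, vol. 9, pp. 2076–2098, 2015.

[10] K. Genin and K. T. Kelly, "The topology of statistical verifiability," in *Proceedings of TARK 2017*, pp. 236–250, 2017.

[11] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, pp. 447–474, 1967.

[12] S. Kalikow, "Random Markov processes and uniform martingales," *Israel Journal of Mathematics*, vol. 71, pp. 33–54, 1990.

[13] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.

[14] G. Morvai and B. Weiss, "On classifying processes," *Bernoulli*, vol. 11, pp. 523–532, 2005.

[15] G. Morvai and B. Weiss, "On estimating the memory for finitarily Markovian processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 43, pp. 15–30, 2007.

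[16] G. Morvai and B. Weiss, "Estimating the lengths of memory words," *IEEE Transactions on Information Theory*, vol. 54, pp. 3804–3807, 2008.

[17] G. Morvai and B. Weiss, "Universal tests for memory words," *IEEE Transactions on Information Theory*, vol. 59, pp. 6873–6879, 2013.

[18] A. B. Nobel, "Hypothesis testing for families of ergodic processes," *Bernoulli*, vol. 12, pp. 251–269, 2006.

[19] D. Ryabko, "Testing composite hypotheses about discrete ergodic processes," *TEST*, vol. 21, pp. 317–329, 2012.

[20] S. Yao, "Weak but not strong asymptotic testability," arXiv:2607.26476, 2026.
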